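# Learning Majorities of Parities with Ties and Compressing Decision Lists Using Modular Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study majority votes of parity functions that may end in a tie. A *committee list* is a sequence of such votes, and its value on an input is the outcome of the first vote that is not tied.

We first prove that if each vote involves at most $S$ parities, then the list can be learned to error $\epsilon$ under the uniform distribution, using membership queries, in time polynomial in $n$, $S$ and $1/\epsilon$. The length of the list is unrestricted. Jackson's theorem on majorities of parities is the case of one vote and no ties. Another case is that of decision lists whose tests are affine subspaces of codimension $k$, which we learn in time polynomial in $n$, $2^k$ and $1/\epsilon$.

We also extend the decision list compression theorem of Lovett, Wu and Zhang from conjunctions to arbitrary low-degree polynomials over $\mathbf{F}_2$. For each fixed degree, our bound is asymptotically within a factor of two of optimal.

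On the negative side, we exhibit a committee list of polynomial size and a distribution, at most $n^{o(1)}$ times the uniform one, under which no parity has inverse polynomial correlation with the list. Thus the weak learning guarantee behind Jackson's algorithm fails for this class.

Both positive results come from counting the residues of votes modulo a power of two on a random affine subspace.

## 1 Introduction and History

Blum, Furst, Jackson, Kearns, Mansour and Rudich [2] showed that the class $\widehat{PT}_1$, the majorities of polynomially many parities, is weakly learnable with membership queries under the uniform distribution. Jackson [10] then obtained strong learning by boosting. The proof in [2] writes the target as the sign of an integer combination $g$ of parities. It assumes, harmlessly for that class, that $g$ never vanishes.

We ask what happens if the zeros of $g$ are put to use. Suppose that a tied vote is passed to a second committee of parities, a tie there to a third, and so on. Is the resulting function still learnable? We have not found this question in the literature.

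Ties are a real source of power. A committee of polynomial size can be tied on all but an inverse polynomial fraction of the inputs, so polynomially many committees can each decide a noticeable share of the cube. A list of polynomial length is still the sign of a sparse polynomial, and so lies in Bruck's class $PT_1$ [3]. However, the natural representation has exponentially large coefficients, while the running time in [10] is polynomial in their sum.

We prove that the answer is yes, for lists of any length (Theorem 9).

The closest earlier work concerns tests that are conjunctions. Rivest [20] learned decision lists of width $k$ in time $n^{O(k)}$. Krause [13] showed that decision lists of conjunctions can require exponentially large thresholds of parities, and for this reason doubted that Jackson's algorithm extends to them. Mansour's Fourier bound for DNF [17] and Gheorghiu's recent agnostic learner for DNF [6] both use the fact that conjunctions simplify when variables are fixed at random. So do the compression theorems of Gopalan, Meka and Reingold [9], Lovett and Zhang [16], and Lovett, Wu and Zhang [15].

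Committee lists are closed under invertible linear changes of variables, and need not simplify in this way. For decision lists of affine subspaces of codimension $k$, the best earlier time bound we know is $n^{O(k)}$, by linear algebra on the monomials of degree at most $k$. For general committee lists we know of no earlier algorithm.

The difficulty is easy to describe. The Kushilevitz–Mansour algorithm [14] lets us label most of the inputs decided by the first committee. The few that remain act as noise when we turn to the second committee. What remains of the second may be polynomially larger, and after many steps nothing useful can be said.

We stop this growth with a test that uses no labels. It examines the set of unlabeled inputs along a random affine subspace of logarithmic dimension. It flags only a small part of the cube, but that part contains nearly all that is left of any committee with little left. By giving up on the flagged inputs, we create a wide gap between the committees that still matter and those that do not.

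The test rests on the observation that, modulo $2^k$, every integer combination of parities has degree less than $k$. Such functions are instances of the nonclassical polynomials of Tao and Ziegler [22]. Bounding the number of points that low-degree polynomials can isolate is a standard use of the polynomial method; see Dvir [4] and Nie and Wang [19]. The same count gives our compression theorem (Theorem 8). The step that finds individual rules adapts the $\ell_1$-constrained optimization of Gopalan, Kalai and Klivans [8], with an asymmetric loss as in the reliable learning of Kalai, Kanade and Mansour [11].

Finally, we show that parities are not weak hypotheses for committee lists on all smooth distributions (Theorem 11). This combines a variant of Beigel's ODD-MAX-BIT argument [1] with a composition in the spirit of Sherstov [21].

We have not optimized the exponents, which are large. We do not settle whether all of $PT_1$ is learnable in polynomial time.

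## 2 Definitions and Notation

### 2.1 The Learning Model

Targets are functions $f:\{0,1\}^n\to\{+1,-1\}$, and the learner may request $f(x)$ for any $x$. It *learns $f$ to error $\epsilon$* if, with probability at least $1-\delta$, it outputs a circuit $h$ with $\Pr[h\ne f]\le\epsilon$. We take $\epsilon\le1/2$, and the learner is given the size bounds that appear in each theorem.

Probabilities and expectations over inputs are uniform unless marked otherwise. For a set $U$ we write $\Pr[U]$ for its measure and $1_U$ for its indicator. We identify $\{0,1\}^n$ with $\mathbf{F}_2^n$, take logarithms to base two, and write $z_+=\max(z,0)$.

### 2.2 The Fourier Transform

Let $\chi_a(x)=(-1)^{a\cdot x}$ and $\hat g(a)=\mathbf{E}[g\chi_a]$, so that $g=\sum_a\hat g(a)\chi_a$. We use the norm
$$\|g\|=\sum_a|\hat g(a)|.$$
It satisfies $|g(x)|\le\|g\|$ and $\|gh\|\le\|g\|\,\|h\|$. Also, $\mathbf{E}[gh]\le\|h\|\max_a|\hat g(a)|$.

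### 2.3 Committee Lists

**Definition 1** A *committee* is a function $q$ whose Fourier coefficients are integers. Its *size* is $\|q\|$. It is *active* on the set $A(q)=\{x:q(x)\neq0\}$ and *tied* elsewhere.

Thus a committee of size $S$ is a sum of $S$ parities and negated parities. Composing a committee with an affine map over $\mathbf{F}_2$ gives a committee.

**Definition 2** A *committee list* is a sequence $q_1,\ldots,q_L$ of nonzero committees. On input $x$ it outputs the sign of the first nonzero value among $q_1(x),\ldots,q_L(x)$, and it has no output if all are zero. Its *total size* is $\sum_j\|q_j\|$. It *computes* $f$ if it outputs $f(x)$ for every $x$.

The length of a list is at most its total size.

## 3 Preliminaries

We use the algorithm of Kushilevitz and Mansour [14], which builds on Goldreich and Levin [7], in its standard form for bounded real functions [10, 8].

**Lemma 1 (Kushilevitz and Mansour)** *Given an oracle for $G:\{0,1\}^n\to[-1,1]$ and $\xi,\delta>0$, one can find, with probability at least $1-\delta$, a function $v=\pm\chi_a$ with $\mathbf{E}[Gv]\ge\max_b|\hat G(b)|-\xi$. The time is polynomial in $n$, $1/\xi$ and $\log(1/\delta)$.*

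Our hypothesis will be a decision list whose tests have the form $g(x)\ge\theta$, with $g$ an explicit sparse combination of parities. The next lemma finds such a test that accepts a noticeable part of one set and comparatively little of another.

**Lemma 2** *There is a procedure $\mathrm{Rule}(P,Z,K,\tau)$ that takes membership oracles for disjoint sets $P,Z\subseteq\{0,1\}^n$, and numbers $K\ge1$ and $0<\tau\le1$. It returns either nothing or an explicit set $T=\{x:g(x)\ge\theta\}$. With probability at least $1-\delta$ the following hold.*

1. *If it returns $T$, then $\Pr[P\cap T]-K\Pr[Z\cap T]\ge\tau/4$.*
2. *It returns a set whenever some $r$ with $\|r\|\le1$ satisfies*
$$\Phi(r):=\mathbf{E}[1_P\,r]-K\,\mathbf{E}[1_Z\,r_+]\ge\tau.$$

*The time is polynomial in $n$, $K$, $1/\tau$ and $\log(1/\delta)$, counting each oracle call as one step.*

**Proof:** We apply the Frank–Wolfe method [5] to a smoothed version of $\Phi$. Put $\mu=\tau/(4K)$ and $\lambda=K/\mu$, and let
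$$\phi(z)=\begin{cases}0& z\le0,\\ z^2/(2\mu)&0\le z\le\mu,\\ z-\mu/2&z\ge\mu.\end{cases}$$
This function is convex and lies between $z_+-\mu/2$ and $z_+$. Its derivative lies in $[0,1]$ and is $(1/\mu)$-Lipschitz. Hence $\Psi(g)=\mathbf{E}[1_Pg]-K\,\mathbf{E}[1_Z\phi(g)]$ is concave, and $\Phi\le\Psi\le\Phi+\tau/8$.

Let $\beta=\tau/(24\lambda)$ and $g_0=0$. Given $g_t$, set $G_t=1_P-K1_Z\phi'(g_t)$. Apply Lemma 1 to $G_t/K$ to find $v_t=\pm\chi_a$ with $\mathbf{E}[G_tv_t]\ge\max_b|\hat G_t(b)|-\tau/12$. Then set $g_{t+1}=(1-\beta)g_t+\beta v_t$. Each $g_t$ has norm at most 1 and at most $t$ nonzero coefficients.

Suppose that $r$ is as in item 2, and let $\Delta_t=\Psi(r)-\Psi(g_t)$. Since $\|r\|\le1$ and $\Psi$ is concave,
$$\mathbf{E}[G_t(v_t-g_t)]\ge\mathbf{E}[G_t(r-g_t)]-\tau/12\ge\Delta_t-\tau/12.$$
Since $|v_t-g_t|\le2$, the Lipschitz bound on $\phi'$ gives
$$\Psi(g_{t+1})\ge\Psi(g_t)+\beta\,\mathbf{E}[G_t(v_t-g_t)]-2\lambda\beta^2.$$
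Therefore $\Delta_{t+1}\le(1-\beta)\Delta_t+\beta\tau/6$. As $\Delta_0\le1$, after $t=\lceil\beta^{-1}\ln(12/\tau)\rceil$ steps we have $\Delta_t\le\tau/4$. The function $g=g_t$ then satisfies $\Phi(g)\ge5\tau/8$.

Let $m=\lceil8/\tau\rceil$ and $T_i=\{g\ge i/m\}$ for $1\le i\le m$. The average of the indicators $1_{T_i}$ lies between $g_+-1/m$ and $g_+$. So some $i$ has
$$\Pr[P\cap T_i]-K\Pr[Z\cap T_i]\ge\Phi(g)-1/m\ge\tau/2.$$

The procedure computes $g$, which requires no knowledge of $r$, and estimates each of these $m$ quantities to within $\tau/8$ by sampling. It returns a set whose estimate is at least $3\tau/8$, if there is one. Both items follow. □(Lemma 2)

We also need a count of the committees on a small cube. For $d,k\ge1$ define
$$R(d,k)=\sum_{i<k}(k-i)\binom di.$$

**Lemma 3** *The reductions modulo $2^k$ of all committees on $\{0,1\}^d$ form an additive group of order at most $2^{R(d,k)}$. Moreover, $R(d,k)\le z^{-k}(1+z)^d$ for every $0<z\le1/2$.*

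**Proof:** Regarding $b$ as a set of coordinates, we have
$$\chi_b(u)=\prod_{i\in b}(1-2u_i)=\sum_{I\subseteq b}(-2)^{|I|}\prod_{i\in I}u_i.$$
So every committee is congruent modulo $2^k$ to $\sum_{|I|<k}m_I\,2^{|I|}\prod_{i\in I}u_i$, for integers $m_I$ that matter only modulo $2^{k-|I|}$. This gives the first claim. For the second, use $k-i\le2^{k-i}\le z^{i-k}$ and the binomial theorem. □(Lemma 3)

## 4 Positive Results

### 4.1 Exposing Rarely Active Committees

Think of $U$ as the set of inputs not yet labeled. Many committees may be active on only a tiny part of $U$, and we do not know which of them belong to the target. The following test deals with them without identifying any.

**Definition 3** Fix $d$ and $k$. Let $U\subseteq\{0,1\}^n$, and let $M$ be an $n\times d$ matrix over $\mathbf{F}_2$. A point $x\in U$ is *exposed* if some committee $c$ on $\{0,1\}^d$ satisfies, modulo $2^k$,
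$$c(0)\not\equiv0,\qquad c(u)\equiv0\ \text{ for every }u\ne0\text{ with }x+Mu\in U.$$
We write $B(U,M)$ for the set of exposed points.

**Lemma 4** *The exposed set has the following properties.*

1. *Membership in $B(U,M)$ can be decided with $2^d$ membership tests for $U$, in time polynomial in $n$, $k$ and $2^d$.*
2. *For every $M$, $\Pr[B(U,M)]\le R(d,k)/2^d$.*
3. *Let $q$ be a committee with $\|q\|<2^k$, and let $Y=U\cap A(q)$. For uniformly random $M$,*
$$\mathbf{E}_M\Pr[Y\setminus B(U,M)]\le2^d\Pr[Y]^2.$$

**Proof:** For item 1, note that any nonzero residue has an integer multiple congruent to $2^{k-1}$. So we may replace the condition $c(0)\not\equiv0$ by $c(0)\equiv2^{k-1}$. The result is a system of linear congruences in the $2^d$ integer coefficients of $c$, and its solvability can be decided in polynomial time [12].

For item 2, fix $y\in\{0,1\}^n$ and let $I=\{v\in\{0,1\}^d:y+Mv\in B(U,M)\}$. For $v\in I$, take a committee $c$ that exposes $y+Mv$, and put $c_v(u)=c(u+v)$. Modulo $2^k$, the committee $c_v$ is nonzero at $v$ and zero at every other point of $I$. The $2^{|I|}$ subset sums of the $c_v$ are therefore distinct modulo $2^k$, and Lemma 3 gives $|I|\le R(d,k)$. For uniform $y$, the expectation of $|I|$ is $2^d\Pr[B(U,M)]$.

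For item 3, fix $x\in Y$. Suppose that no $u\ne0$ has $x+Mu\in Y$. Then $c(u)=q(x+Mu)$ exposes $x$, because $0<|q(x)|<2^k$. For each $u\ne0$ the point $x+Mu$ is uniform, so $x$ fails to be exposed with probability at most $2^d\Pr[Y]$. Now average over $x$. □(Lemma 4)

It would be too expensive simply to replace $U$ by $U\setminus B(U,M)$ over and over, since each replacement multiplies the cost of a membership test by $2^d$. Instead we use Lemma 2 to cover the relevant part of the exposed set by explicit tests.

### 4.2 Learning Lists of Polynomial Total Size

We allow the list to be wrong on a few inputs. This will let us remove the bound on its length in Section 4.4.

**Theorem 5** *Suppose that a committee list of total size at most $s$ outputs $f(x)$ for all $x$ outside a set $E$ with $\Pr[E]\le(\epsilon/(32s))^{18}$. Then $f$ can be learned to error $\epsilon$ in time polynomial in $n$, $s$, $1/\epsilon$ and $\log(1/\delta)$.*

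We first describe the algorithm. Take $s$ to be a positive integer. Let $\Lambda=2^k$ be the least power of two that is at least $16s/\epsilon$, and set
$$d=8k,\qquad\eta=\Lambda^{-15},\qquad\zeta=\Lambda^{-18},\qquad\tau=\Lambda^{-20}.$$
Then $\Pr[E]\le\zeta$. Lemma 3 with $z=1/4$ gives
$$R(d,k)/2^d\le4^k(5/8)^d\le4^k2^{-d/2}=\Lambda^{-2}.\tag{1}$$

The algorithm builds a decision list, initially empty. At all times, $U$ denotes the set of inputs accepted by none of the tests chosen so far. To *append $(T,\sigma)$* is to add the rule "if $x\in T$, output $\sigma$", which replaces $U$ by $U\setminus T$. The algorithm runs $s+1$ phases, each with three steps.

1. Draw a new uniformly random $M$, and let $B=B(U,M)$. The set $B$ stays fixed during the phase.
2. While $\mathrm{Rule}(U\cap B,\ U\setminus B,\ 1,\ \tau)$ returns a set $T$, append $(T,+1)$.
3. While $\mathrm{Rule}(U\cap f^{-1}(\sigma),\ U\cap f^{-1}(-\sigma),\ \Lambda,\ \tau)$ returns a set $T$ for some $\sigma\in\{+1,-1\}$, append $(T,\sigma)$.

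At the end it labels the remaining inputs $+1$. The label in step 2 is arbitrary, and we will count all inputs removed there as errors.

Let $q_1,\ldots,q_L$ be the target list, and write $A_j=A(q_j)$. At any moment, call $q_j$

- *heavy* if $\Pr[U\cap A_j]>\eta$,
- *light* if $\zeta<\Pr[U\cap A_j]\le\eta$,
- *dead* if $\Pr[U\cap A_j]\le\zeta$.

Since $U$ only shrinks, a dead committee stays dead.

Call a run *good* if two conditions hold. First, every call to Rule has both properties of Lemma 2. Second, in step 1 of every phase, every light $q_j$ satisfies
$$\Pr[(U\cap A_j)\setminus B]\le\tau.\tag{2}$$

**Lemma 6** *In each phase of a good run:*

1. *every committee that is light at the start of the phase is dead after step 2;*
2. *if no committee is light at the end of the phase, then all committees are dead.*

**Proof:** For item 1, let $q_j$ be light at the start, and suppose that it is not dead when step 2 ends. Put $r=q_j^2/s^2$. Then $\|r\|\le1$, and $r$ is zero outside $A_j$ and lies in $[1/s^2,1]$ on $A_j$. Inequality (2) remains true as $U$ shrinks. So in the last call of step 2,
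$$\Phi(r)\ge\frac{\zeta-\tau}{s^2}-\tau\ge\frac{256\,\zeta}{\Lambda^2}-2\tau\ge\tau.$$
That call should have returned a set, a contradiction.

For item 2, suppose that at the end of the phase no committee is light and $q_j$ is the first heavy one. All earlier committees are dead. Hence
$$D=E\cup\bigcup_{i<j}(U\cap A_i)$$
has measure at most $s\zeta$. Put $r=q_j/s$. On $(U\cap A_j)\setminus D$ the list is correct and is decided by $q_j$, so $fr\ge1/s$ there. Outside $A_j$ we have $r=0$, and everywhere $|r|\le1$.

Let $\Phi_\sigma$ be the objective in the last call of step 3 with label $\sigma$. Then
$$
\begin{aligned}
\Phi_{+1}(r)+\Phi_{-1}(-r)&=\mathbf{E}[1_U\,fr]-\Lambda\,\mathbf{E}[1_U\,(-fr)_+]\\
&\ge\frac{\eta-s\zeta}{s}-(1+\Lambda)s\zeta\\
&\ge\frac{16\eta}{\Lambda}-\Lambda^2\zeta\\
&=15\Lambda^{-16}\ \ge\ 2\tau.
\end{aligned}
$$
One of these two calls should have returned a set, again a contradiction. □(Lemma 6)

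**Proof of Theorem 5:** We bound in turn the time, the probability of a good run, and the error.

As long as the calls to Rule behave correctly, each appended rule removes measure at least $\tau/4$ from $U$. There are thus at most $4/\tau$ rules, and we abort any run that exceeds this number. So a run makes $O(1/\tau)$ calls. Membership in $U$, or in the earlier value of $U$ that defines $B$, is decided by evaluating explicit tests. Membership in $B$ is then decided by Lemma 4, with $2^d=\Lambda^8$. Hence a run takes time polynomial in $n$ and $\Lambda$.

Set the confidence of the calls so that all behave correctly with probability at least $7/8$. Each $M$ is independent of the set $U$ at the start of its phase. By item 3 of Lemma 4 and Markov's inequality, a given light committee violates (2) with probability at most $2^d\eta^2/\tau=\Lambda^{-2}$. There are at most $s(s+1)\le\Lambda^2/128$ pairs of a committee and a phase. So a run is good with probability at least $3/4$.

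Consider a good run. By item 1 of Lemma 6, no committee is light at the end of two different phases. There are at most $s$ committees and $s+1$ phases, so some phase ends with no light committee. By item 2, all committees are dead from then on. The errors of the final hypothesis are of three kinds.

- *Inputs left at the end.* Every input outside $E$ lies in some $A_j$, so these have measure at most $(s+1)\zeta\le1/\Lambda$.
- *Inputs removed in step 2.* Each rule there removes at least as much from $B$ as from outside $B$. A phase therefore removes measure at most $2\Pr[B]$ in this step. By item 2 of Lemma 4 and (1), the total is at most $2(s+1)\Lambda^{-2}\le1/\Lambda$.
- *Inputs mislabeled in step 3.* Among the inputs that such a rule removes, the correctly labeled ones have at least $\Lambda$ times the measure of the others. The total is at most $1/\Lambda$.

The error is thus at most $3/\Lambda<\epsilon/4$. To obtain confidence $1-\delta$, perform $O(\log(1/\delta))$ runs, estimate the error of each to within $\epsilon/4$, and keep the best. □(Theorem 5)

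### 4.3 Compressing Lists

We now show that in a list of any length, a few entries decide almost all inputs. The idea of comparing an entry's probability with its chance of being used on a random part of the cube comes from [16, 15]. Those papers use subcubes, an encoding argument and hypercontractivity. On affine subspaces, a group count and pairwise independence suffice.

**Lemma 7** *Let $g_1,\ldots,g_L$ be functions from $\{0,1\}^n$ to an abelian group. Suppose that for every affine map $\psi:\{0,1\}^d\to\{0,1\}^n$, the functions $g_j\circ\psi$ generate a group of order at most $2^R$. Let $p_j$ be the probability that $j$ is the least index with $g_j(x)\ne0$. Then there is a set $J$ of at most $2R$ indices with*
$$\sum_{j\notin J}p_j\le2R/2^d.$$

**Proof:** Say that $j$ *occurs at $u$* if it is the least index with $g_j(\psi(u))\ne0$. Suppose that $j_1<\cdots<j_m$ occur at $u_1,\ldots,u_m$ respectively. Then $g_{j_a}(\psi(u_b))$ is zero for $a<b$ and nonzero for $a=b$.

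It follows that the $2^m$ subset sums of the functions $g_{j_a}\circ\psi$ are distinct. Indeed, if $b$ is the largest position at which two subsets differ, then their sums differ at $u_b$. Hence at most $R$ indices occur, for any $\psi$.

Now let $\psi(u)=y+Mu$ with $y$ and $M$ uniformly random. The $N=2^d$ points $\psi(u)$ are uniform and pairwise independent. If $p_j>0$ and $X_j$ counts the points at which $j$ occurs, then
$$\Pr[X_j>0]\ge\frac{\mathbf{E}[X_j]^2}{\mathbf{E}[X_j^2]}\ge\frac{Np_j}{1+Np_j}\ge\frac12\min(1,Np_j).$$
Summing over $j$ gives $\sum_j\min(1,Np_j)\le2R$. Take $J=\{j:p_j\ge1/N\}$. □(Lemma 7)

Write $\binom d{\le k}=\sum_{i\le k}\binom di$.

**Theorem 8** *Consider a decision list whose tests have the form $P_j(x)=1$, where each $P_j$ is a polynomial of degree at most $k$ over $\mathbf{F}_2$. For every $d$, one can keep the default value and at most $2\binom d{\le k}$ of the rules, and change the function on at most a $2\binom d{\le k}/2^d$ fraction of the inputs. In particular,*
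$$\left(2+\frac1k\log\frac1\epsilon\right)^{O(k)}$$
*rules suffice for error $\epsilon$.*

**Proof:** An affine substitution does not increase degree, so Lemma 7 applies with $R=\binom d{\le k}$. Keep the rules in $J$. An input can change its value only if its first satisfied rule was deleted.

For the last claim take $d=4k+2\lceil\log(2/\epsilon)\rceil$. Then $R\le4^k(5/4)^d$ gives $2R/2^d\le\epsilon$, and $R\le(ed/k)^k$ gives the bound on the number of rules. □(Theorem 8)

When the tests are conjunctions, the last claim is the main theorem of [15].

For fixed $k$ and $\epsilon\to0$, we may instead take $d=\log(1/\epsilon)+O(\log\log(1/\epsilon))$. This keeps at most $(2+o(1))(\log(1/\epsilon))^k/k!$ rules. An example from [15] shows that this is tight up to the factor 2. Take the DNF consisting of all monotone terms of width $k$ on $\lceil\log(1/\epsilon)\rceil-1$ variables. Deleting any term causes error greater than $\epsilon$.

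### 4.4 Learning Lists of Any Length

We can now prove the main theorem.

**Theorem 9** *Let $f$ be computed by a committee list, of any length, in which each committee has size at most $S$. Then $f$ can be learned to error $\epsilon$ under the uniform distribution, using membership queries, in time polynomial in $n$, $S$, $1/\epsilon$ and $\log(1/\delta)$.*

**Proof:** Let $k=\lfloor\log S\rfloor+1$. A committee of the list is tied at $x$ exactly when its value is zero modulo $2^k$. For a value of $d$ to be chosen, put $\rho=64^k(65/64)^d$. By Lemma 3 with $z=1/64$, we may apply Lemma 7, with $R=\rho$, to the committees reduced modulo $2^k$.

We obtain a sublist of total size at most $s=\lceil2\rho S\rceil\le3\rho S$. It outputs $f(x)$ outside a set of measure at most $2\rho/2^d$. The hypothesis of Theorem 5 therefore holds provided that
$$\frac{\rho^{19}}{2^d}\le\frac12\left(\frac{\epsilon}{96S}\right)^{18}.$$
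Since $(65/64)^{19}<\sqrt2$, the left side is at most $64^{19k}2^{-d/2}$. So some $d=O(\log(S/\epsilon))$ suffices, and then $s$ is polynomial in $S/\epsilon$. Run the algorithm of Theorem 5 with this $s$. The sublist is needed only in the analysis. □(Theorem 9)

**Corollary 10** *Decision lists of any length are learnable in time polynomial in $n$, $2^k$, $1/\epsilon$ and $\log(1/\delta)$ if each test has one of the following forms:*

1. *membership in a union of affine subspaces, each of codimension at most $k$;*
2. *an inequation $\sum_ac_a\chi_a(x)\ne0$, where the $c_a$ are integers with $\sum_a|c_a|\le2^k$.*

*This remains true if each output, including the default, is a majority of an odd number, at most $2^k$, of parities and negated parities.*

**Proof:** Since length is free, a test of the first kind can be split into one rule for each subspace. A subspace defined by at most $k$ equations is the active set of a product $\prod_i(1\pm\chi_{a_i})$, which is a committee of size at most $2^k$. Thus every test may be written as $q(x)\ne0$ with $\|q\|\le2^k$.

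Every output is the sign of a committee $q'$ of size at most $2^k$ that is never tied. Replace the rule by the committee $q^2q'$, replace the default by its own $q'$, and apply Theorem 9 with $S=8^k$. □(Corollary 10)

Tests of the first kind include all parity decision trees of depth $k$ and all $k$-DNF formulas over parities.

## 5 Parities Are Not Weak Hypotheses

Suppose that $f$ is the sign of a single committee $q$ that is never tied. Then $\mathbf{E}_{\mathcal D}[fq]\ge1$ under every distribution $\mathcal D$, so some parity has correlation at least $1/\|q\|$ in absolute value with $f$. Jackson's algorithm uses this fact for the smooth distributions produced by a booster. We show that it fails once ties are allowed.

**Theorem 11** *For all large $n$ there are a function $f$, computed by a committee list of polynomial total size, and a distribution $\mathcal D$ with $\max_x\mathcal D(x)\le n^{o(1)}2^{-n}$, such that*
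$$|\mathbf{E}_{\mathcal D}[f\chi_a]|\le n^{-\Omega(\log\log n)}\qquad\text{for every }a.$$

To keep $\mathcal D$ smooth, we need a version of Beigel's lower bound [1] that uses only inputs of small Hamming weight. Given $\ell,J\ge1$, put
$$b=4\cdot16^\ell,\qquad h=\ell b,\qquad m=2hJ.$$
Divide $m$ variables into $J$ consecutive blocks. In each block give $h$ variables the label $+1$ and $h$ the label $-1$. For $v\in\{0,1\}^m$, let $F(v)$ be the label of the last variable equal to 1, with $F(0)=+1$. Let $X$ be the set of $v$ of weight at most $2h$.

**Lemma 12** *If a real polynomial $P$ of degree at most $\ell$ satisfies $F(v)P(v)\ge1$ on $X$, then $\max_{v\in X}|P(v)|\ge2^J$.*

**Proof:** Among inputs supported on the first $j$ blocks, let $N_j$ be the maximum of $|P|$ over those of weight at most $h$, and $N_j'$ the maximum over those of weight at most $2h$. We have $N_0\ge1$, so it suffices to prove $N_{j+1}\ge2N_j$.

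We first show that $N_j'\le8^\ell N_j$. Given $v$ of weight at most $2h$ in the first $j$ blocks, split its ones into $2\ell$ groups of size at most $b$. Switching whole groups on and off turns $P$ into a multilinear polynomial of degree at most $\ell$ on $\{0,1\}^{2\ell}$. This polynomial is bounded by $N_j$ at points of weight at most $\ell$. Each of its coefficients is a signed sum of at most $2^\ell$ such values, and there are at most $4^\ell$ coefficients. Hence $|P(v)|\le8^\ell N_j$.

Next let $v$ attain $N_j$, and let $\sigma$ be the sign of $P(v)$. For $0\le t\le h$, let $u(t)$ be the average of $\sigma P$ over the inputs obtained from $v$ by switching on $t$ of the variables labeled $-\sigma$ in block $j+1$. By symmetrization [18], $u$ agrees with a polynomial of degree at most $\ell$. It satisfies $u(0)=N_j$ and $u(1)<0$, and $|u(t)|\le N'_{j+1}$ for $t=0,\ldots,h$.

Newton's formula at the nodes $0,b,\ldots,\ell b$ gives
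$$u(1)-u(0)=\sum_{i=1}^{\ell}\binom{1/b}{i}\Delta^iu(0),$$
where $\Delta$ is the forward difference with step $b$. Each binomial coefficient here has absolute value at most $1/b$, and $|\Delta^iu(0)|\le2^iN'_{j+1}$. Therefore
$$N_j\le\frac{2^{\ell+1}}bN'_{j+1}\le\frac{2\cdot16^\ell}{b}N_{j+1}=\frac{N_{j+1}}2.$$
□(Lemma 12)

**Proof of Theorem 11:** Take $w=\lceil\log n\rceil$, $\ell=\lfloor(\log\log n)/5\rfloor$ and $J=\ell w$. Then $h\le4\ell(\log n)^{4/5}$, and $m\le(\log n)^2$ for large $n$.

Let $\mathcal P$ be the set of functions $X\to[-1,1]$ given by polynomials of degree at most $\ell$. It is compact, convex and symmetric. By Lemma 12, every $P\in\mathcal P$ has $\min_{v\in X}F(v)P(v)\le2^{-J}$. The minimax theorem therefore gives a distribution $\pi$ on $X$ with
$$|\mathbf{E}_\pi[FP]|\le2^{-J}\qquad\text{for all }P\in\mathcal P.\tag{3}$$

Choose a set $G\subseteq\{0,1\}^w$ of measure $p\in[1/(2m),1/m]$ such that $|\widehat{1_G}(a)|\le2^{-w/3}$ for every $a\ne0$. By Hoeffding's inequality and a union bound, including each point independently with probability $3/(4m)$ almost always gives such a set.

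Divide the first $mw$ input bits into strings $x^1,\ldots,x^m$ of length $w$. Define
$$v(x)=(1_G(x^1),\ldots,1_G(x^m)),\qquad f(x)=F(v(x)).$$
Each function $2^w1_G(x^i)$ is a committee of size at most $4^w$. List these in order of decreasing $i$, each multiplied by the label of variable $i$, and end with the constant 1. This list computes $f$ and has polynomial total size.

To sample from $\mathcal D$, draw $v$ from $\pi$, and then draw $x$ uniformly subject to $v(x)=v$. Under the uniform distribution on $x$, each $v\in X$ has probability at least $p^{2h}(1-p)^m\ge(2m)^{-2h}/4$. Hence
$$2^n\mathcal D(x)\le4(2m)^{2h}=n^{o(1)}.$$

Now fix a parity $\chi_a$. If it involves a bit beyond the first $mw$, its correlation with $f$ is zero. Otherwise write $a=(a^1,\ldots,a^m)$ and $I=\{i:a^i\ne0\}$. Given $v$, the strings $x^i$ are independent, so
$$\mathbf{E}_{\mathcal D}[f\chi_a]=\mathbf{E}_\pi\Big[F(v)\prod_{i\in I}e_i(v_i)\Big],\qquad e_i(t)=\mathbf{E}\big[\chi_{a^i}(x^i)\mid1_G(x^i)=t\big].$$
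By the choice of $G$, we have $|e_i(t)|\le2m2^{-w/3}\le n^{-1/4}$ for $i\in I$ and $t\in\{0,1\}$.

If $|I|>\ell$, the correlation is at most $n^{-\ell/4}$ in absolute value. If $|I|\le\ell$, the product belongs to $\mathcal P$, and (3) bounds the correlation by $2^{-J}\le n^{-\ell}$. □(Theorem 11)
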